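# Contextual Multi-Armed Bandits for Every Query Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Lipschitz contextual bandits whose queries are drawn independently from a distribution $P$ on a separable metric space and whose ads form a compact metric space. We assume nothing about dimension or density. For known $P$, we determine the minimax regret at every horizon $T$ within a factor $O(\log T\log\log T)$, with a universal constant. The answer is a packing quantity in which points are replaced by mutually separated sets of arbitrary diameter. For this quantity the factor is the best possible.

We also determine, for every fixed $P$, the exact (limit superior) exponent of the regret. It is given by a joint dimension of $P$ and the ad space, and it is attainable without knowing $P$. At a given horizon, however, knowing $P$ can reduce the regret from linear to $O(\sqrt T)$. Knowing a distribution that dominates $P$ up to a factor polynomial in $T$ recovers this benefit up to polylogarithmic factors. The results are statistical: we do not claim that our clusterings can be computed efficiently.

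## 1 INTRODUCTION

A search engine must learn from clicks which ad suits which query. Lu, Pál and Pál [2010] modelled this task by letting queries and ads range over metric spaces $X$ and $Y$, with a click-through rate that is Lipschitz in both. For worst-case queries and regular spaces of dimensions $a$ and $b$, they showed that the regret exponent is $\frac{a+b+1}{a+b+2}$. Real traffic is very uneven, and they asked what happens when queries come from a fixed distribution, known or unknown. They also asked for a notion of dimension that treats the two spaces jointly.

A natural guess is that one should count the small balls that carry most of the traffic. This guess can be far off. Suppose that a query is a long string of words drawn from one of two huge vocabularies, and that distance is the fraction of differing positions. Any two observed queries are then almost maximally far apart. Yet every Lipschitz function is nearly constant on most strings from each vocabulary, so there are in effect only two queries.

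We show that the right thing to count is the number of pieces into which the traffic can be *separated*, however large their diameters. Let $0<\operatorname{diam}Y\le1$ and $r_k=2^{-k}\operatorname{diam}Y$. Let $K_k$ be the largest number of ads at pairwise distances at least $r_k$. A family of Borel subsets of $X$ is *$r$-separated* if points in different members are at distance at least $r$. Define

$$
\Psi(P,T)=\sum_{k\ge0}\Psi_k,\qquad
\Psi_k=\sup_{\mathcal A\ r_k\text{-separated}}\ \sum_{A\in\mathcal A}\min\Big\{r_kTP(A),\ \frac{K_k}{r_k}\Big\}.
$$

Each term is the smaller of two costs at resolution $r_k$: that of never learning the best ad for $A$, and that of learning it. Let $\mathcal R(P,T)$ be the minimax regret when $P$ is known. Throughout, $X$ is separable and $Y$ is compact.

**Theorem 1.** *There is a universal constant $c_0$ such that for all $X,Y,P$ and $T\ge4$,*

$$2^{-15}\,\Psi(P,T)\ \le\ \mathcal R(P,T)\ \le\ c_0\ln T\,\ln\ln T\;\Psi(P,T).$$

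*Neither inequality can be improved by more than a constant factor. The upper bound also holds for the regret against any fixed policy when an adaptive adversary chooses a new Lipschitz payoff function before each query is drawn.*

The second result supplies the dimension. For $\gamma\in(0,1)$, let $H_\gamma(r)$ be the infimum of $\sum_iP(C_i)^\gamma$ over countable Borel partitions of $X$ into sets of diameter at most $r$. Put

$$
d_\gamma=\limsup_{k\to\infty}\frac{\ln\big(K_k\,H_\gamma(r_k)^{1/(1-\gamma)}\big)}{\ln(1/r_k)},\qquad
\gamma^*=\inf\Big\{\gamma\in(0,1):\ d_\gamma<\infty,\ \gamma>\frac{d_\gamma+1}{d_\gamma+2}\Big\},
$$

with $\gamma^*=1$ if the set is empty.

**Theorem 2.** *For all $X,Y,P$,*

$$\limsup_{T\to\infty}\frac{\ln\mathcal R(P,T)}{\ln T}=\gamma^*.$$

*One algorithm, which is not told $P$, attains this exponent for every $P$.*

So knowledge of $P$ never changes the exponent. At a given horizon it can matter a great deal, but rough knowledge is enough.

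**Theorem 3.** *Let $T\ge4$.*

- *(a) For every distribution $Q$ on $X$ and every $\kappa\ge1$, there is an algorithm with the following guarantee. Suppose the payoff function is fixed, and each query is drawn from a distribution that is at most $\kappa Q$ and may depend on the past. Then the regret is $O\big(\ln^2(\kappa T)\ln\ln(\kappa T)\big)\,\mathcal R(\bar P,T)$, where $\bar P$ is the average of the laws of the $T$ queries.*
- *(b) There are a finite query space, two ads and a family of distributions such that $\mathcal R(P,T)=O(\sqrt T)$ for each member $P$, while any algorithm that is not told $P$ has regret at least $T/4$ for some member and some payoff function.*

Section 2 presents the algorithm and proves all the upper bounds. Section 3 proves the lower bound of Theorem 1, and Section 4 completes Theorem 2. Section 5 gives the examples behind the sharpness claim and Theorem 3(b).

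### 1.1 RELATED WORK

Hazan and Megiddo [2007] and Lu et al. [2010] run a separate learner on each small region of the context space. Slivkins [2014] adapts the regions to the payoffs and to the queries that actually arrive. His results are the closest general upper bounds, and our use of one adversarial bandit algorithm per region and scale follows his meta-algorithm. Akhavan et al. [2024] give a related reduction for continuous actions. Kleinberg et al. [2019] characterize the regret for every metric space in the context-free problem.

For random contexts, Perchet and Rigollet [2013] obtain minimax rates for regular densities on a cube. Reeve et al. [2018] adapt to a low-dimensional manifold, and Zhao et al. [2024] treat unbounded Euclidean contexts. All of these bounds rest on neighbourhoods of small diameter. Iwazaki et al. [2025] study high-dimensional contexts under kernel assumptions.

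In supervised learning, rates for a fixed distribution are classically expressed through the metric entropy of the function class [Benedek and Itai, 1991, Yang and Barron, 1999]. Ben-David et al. [2008] ask whether knowing the distribution helps there. We know of no earlier characterization of bandit regret for arbitrary metric probability spaces.

Several of our tools are borrowed.

- Separation of sets and concentration of Lipschitz functions are basic invariants of Gromov [1999]. See also Funano and Shioya [2013].
- Lemma 7 is an expander decomposition in the style of Kannan et al. [2004]. Its logarithmic expansion profile follows the lopsided expanders of Bringmann et al. [2025] and is related to an argument of Seymour [1995].
- Lemma 11 adapts the lower bound of Auer et al. [2002], and Lemma 12 uses a random radius as in Calinescu et al. [2001].
- Lemma 14 is standard region growing [Garg et al., 1996]. Lemma 17 is an inequality of the type studied by Bobkov [1997].
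- The sums $H_\gamma$ define Rényi dimensions. A similar fixed-point formula describes quantization in Euclidean space [Kesseböhmer et al., 2023].

### 1.2 NOTATION

**Definition 4.** *Let $(X,L_X)$ be a separable metric space with a Borel probability measure $P$. Let $(Y,L_Y)$ be a compact metric space with at least two points. An* instance *is a function $\mu:X\times Y\to[0,1]$ satisfying*

$$|\mu(x,y)-\mu(x',y')|\le L_X(x,x')+L_Y(y,y').$$

Truncating $L_Y$ at $1$ leaves the instances unchanged, so the assumption $\operatorname{diam}Y\le1$ loses nothing.

In round $t$ the algorithm sees an independent query $x_t\sim P$ and displays an ad $y_t$. It receives a payoff in $[0,1]$ with conditional mean $\mu(x_t,y_t)$. Algorithms know $X,Y,T$ and may randomize. With $\Delta(x,y)=\max_{y'}\mu(x,y')-\mu(x,y)$, the regret is $\mathbf E\sum_{t\le T}\Delta(x_t,y_t)$. The number $\mathcal R(P,T)$ is the infimum over algorithms of the supremum over instances and payoff distributions.

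Fix a set $Y_k$ of $K_k$ ads at pairwise distances at least $r_k$. By maximality, every ad is within $r_k$ of $Y_k$. Put $n_k=K_k/r_k^2$, so that a term of $\Psi_k$ equals $r_k\min\{TP(A),n_k\}$. Note that $n_0\ge2$ and $n_{k+1}\ge4n_k$.

Let $\ell$ be the largest $k$ with $n_k\le T$, or $-1$ if there is none. The family $\{X\}$ shows that

$$\Psi_{\ell+1}=r_{\ell+1}T,\qquad \Psi_k\ge K_k\quad(0\le k\le\ell).\tag{1}$$

We write $A^r=\{x:L_X(x,A)<r\}$, and $P_C$ for $P$ conditioned on $C$. "Lipschitz" always means with constant $1$.

**Definition 5.** *A set $C$ of positive measure is* $(\rho,\delta)$-concentrated *if for every Lipschitz $f:X\to\mathbb R$ there is a number $m$ with $P_C(|f-m|>\rho)\le2\delta$.*

### 1.3 COMPARISON WITH Lu et al. [2010]

If $P$ is uniform on $M$ points at pairwise distances at least $r_k$, then $\Psi_k\ge\min\{r_kT,MK_k/r_k\}$. Theorem 1 therefore recovers their lower bound, already for independent queries. For the uniform distribution on $[0,1]^a$ and $Y=[0,1]^b$ we have $d_\gamma=a+b$, and Theorem 2 gives their exponent. For the same ads and mutually distant topics with Zipf frequencies proportional to $i^{-z}$, $z>1$, it gives $\max\{1/z,\frac{b+1}{b+2}\}$.

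They expected the uniform distribution on the query space to be as hard as adversarial queries. At a given horizon this can fail badly. On the space of Lemma 19, the uniform distribution has regret $O(\sqrt T)$, while adversarial queries force linear regret.

In that example the observed queries are typically all at distance $1$ from one another. Bounds based on covering the arrivals are then linear in $T$. Clustering the queries remains nearly optimal, but the clusters must be allowed to have large diameter.

## 2 MULTISCALE-CLUSTERING ALGORITHM

All three upper bounds use one algorithm, with different rules for forming clusters.

**Algorithm Description:** The algorithm maintains *cells*, which are subsets of $X$, each with a level $k\in\{0,\dots,\ell\}$. After seeing $x_t$ it may open new cells. When a cell of level $k$ is opened, it receives its own copy of Exp3 on the ads $Y_k$, with learning rate $r_k/K_k$. The query is served by an open cell of the highest level that contains it, with ties broken by age. If no open cell contains the query, a fixed default ad is displayed.

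We use the following standard bound. It follows by taking expectations in the pathwise inequality for exponential weights [Bubeck and Cesa-Bianchi, 2012, proof of Theorem 3.1].

**Exp3 Bound.** *Run Exp3 with $K$ arms and learning rate $\eta$ on losses in $[0,1]$. The losses, the starting time and the rounds served may be chosen adaptively, before the current arm is drawn. Against any arm that is fixed by the starting time, the expected regret on the rounds served is at most*

$$\Pr[\text{the copy is started}]\cdot\frac{\ln K}{\eta}+\frac{\eta K}2\,\mathbf E[\text{number of rounds served}].$$

**Lemma 6.** *Fix an instance and $\Gamma\ge1$. Assign to each cell $C$ of level $k$, when it is opened, an ad $y_C\in Y_k$. Call a round served by $C$* exceptional *if $\Delta(x_t,y_C)>\Gamma r_k$. Put $W_{\ell+1}=T$, and suppose that for $0\le k\le\ell$:*

1. *the expected number of rounds whose query lies in no open cell of level at least $k$ is at most $W_k$;*
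2. *the expected number of cells of level $k$ ever opened is at most $W_k/n_k$.*

*Then the regret is at most*

$$(2\Gamma+1+\ln T)\sum_{k=0}^{\ell+1}r_kW_k+\mathbf E[\text{number of exceptional rounds}].$$

*Proof.* Rounds that no cell serves cost at most $r_0W_0$. Cells of level $k$ serve at most $W_{k+1}$ rounds in expectation. Since $K_k\le T$, their copies of Exp3 together lose at most $r_kW_k\ln T+r_kW_{k+1}/2$ against the ads $y_C$. Those ads lose at most $\Gamma r_k$ in a round that is not exceptional, and at most $1$ otherwise. Sum over $k$ and use $r_k=2r_{k+1}$. □

The next lemma says that most of any set can be split into separated pieces, each of which is either tiny or behaves like a single query. For $0<\delta\le1/4$ put

$$\Lambda(\delta)=1+\big\lfloor16\ln(1/\delta)\,\ln\log_2(1/\delta)\big\rfloor.$$

**Lemma 7.** *Let $U\subseteq X$ be Borel, $r>0$ and $0<\delta\le1/4$. There is a finite $r$-separated family of subsets of $U$, of total measure at least $\frac34P(U)$, in which every member of measure greater than $\delta$ is $(\Lambda(\delta)r,\delta)$-concentrated.*

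*Proof.* Put $\epsilon=1/(8\ln(1/\delta))$ and start with the family $\{U\}$. Suppose that a member $C$ with $P(C)>\delta$ has a Borel subset $A$ such that

$$q:=P_C(A)\in[\delta,\tfrac12]\qquad\text{and}\qquad P_C(A^r\setminus A)<\epsilon q\ln(1/q).$$

Replace $C$ by $A$ and $C\setminus A^r$, and repeat while possible. The family stays $r$-separated. Since $P_C(C\setminus A^r)\ge\frac12-\epsilon/e\ge\delta$, both new members have measure greater than $\delta^2$. Hence the process stops.

Charge the measure discarded in a step to the points of $A$, with density at most $\epsilon\ln(P(C)/P(A))$. The successive members containing a given point have decreasing measures in $(\delta^2,1]$. The total density charged to that point is therefore at most $\epsilon\ln(1/\delta^2)=1/4$. Thus at most $P(U)/4$ is discarded.

Let $C$ be a final member with $P(C)>\delta$. Let $f$ be Lipschitz with median $m$ under $P_C$. Put $q_j=P_C(f>m+jr)\le\frac12$ and $u_j=\ln(1/q_j)$. If $q_{j+1}\ge\delta$, then the set $C\cap\{f>m+(j+1)r\}$ could not be cut off, so

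$$q_j\ge q_{j+1}(1+\epsilon u_{j+1}).$$

As $\epsilon u_{j+1}\le1/8$, this gives $u_j\le(1-\epsilon/2)u_{j+1}$. So $q_\Lambda\ge\delta$ would imply

$$\ln2\le u_0\le e^{-\epsilon\Lambda/2}\ln(1/\delta),$$

contrary to the definition of $\Lambda=\Lambda(\delta)$. The lower tail is symmetric. □

Suppose $C$ is $(\Lambda r_k,\delta)$-concentrated. Apply Definition 5 to $\mu(\cdot,y)$ for each $y\in Y_k$, and let $y_C$ be the ad with the largest $m$. A union bound gives

$$P_C\big(\Delta(\cdot,y_C)>(2\Lambda+1)r_k\big)\le2K_k\delta.\tag{2}$$

**Lemma 8.** *The upper bound of Theorem 1 holds, including the claim about changing payoffs.*

*Proof.* If $\ell=-1$, every algorithm has regret at most $r_0T=\Psi_0$. Otherwise let $\delta=1/T$, $\Lambda=\Lambda(\delta)$ and $U_\ell=X$. For $k=\ell,\dots,0$, apply Lemma 7 to $U_k$ with $r=r_k$. The members with $TP(C)\ge n_k$ become the cells of level $k$. They are concentrated, because $n_k\ge2$. Let $U_{k-1}$ be $U_k$ with these cells removed. All cells are opened before the first round.

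Both conditions of Lemma 6 hold with $W_k=TP(U_k)$. The members that did not become cells are $r_k$-separated and have $TP(C)<n_k$. Their total measure is therefore at most $\Psi_k/(r_kT)$, and

$$P(U_{k-1})\le\tfrac14P(U_k)+\frac{\Psi_k}{r_kT}.$$

For $1\le k\le\ell$ this gives $r_{k-1}W_{k-1}\le\frac12r_kW_k+2\Psi_k$. Also $r_\ell W_\ell=2\Psi_{\ell+1}$ by (1). Summing yields $\sum_{k\le\ell}r_kW_k\le4\Psi$.

Take $\Gamma=2\Lambda+1$. By (2) and (1), the expected number of exceptional rounds is at most $\sum_{k\le\ell}2K_k\le2\Psi$. So the regret is at most $5(4\Lambda+3+\ln T)\Psi+2\Psi$, as required.

Now let an adversary choose an instance $\mu_t$, depending on the past, before $x_t$ is drawn. Then $\bar\mu=\mathbf E\frac1T\sum_t\mu_t$ is an instance. Every fixed measurable policy $\pi:X\to Y$ earns $T\int\bar\mu(x,\pi(x))\,dP$ in expectation. Choose the ads $y_C$ for $\bar\mu$. The cells are deterministic, so (2) bounds the loss of these ads against $\pi$ exactly as before. The Exp3 bound is unaffected by changing payoffs. □

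**Lemma 9.** *In the setting of Theorem 3(a), regret $O\big(\ln^2(\kappa T)\ln\ln(\kappa T)\big)\Psi(\bar P,T)$ is attainable.*

*Proof.* Let $\delta=1/(\kappa T)$ and $J=\lceil\log_4(1/\delta)\rceil+1$. For each $k\le\ell$, apply Lemma 7 with the measure $Q$ and $r=r_k$, first to $X$ and then repeatedly to the uncovered part. After $J-1$ applications the uncovered part has $Q$-measure at most $\delta$, and we make it a family with one member.

The result is a partition $\mathcal C_k$ of $X$ consisting of $J$ families, each $r_k$-separated. Open $C\in\mathcal C_k$ at level $k$ as soon as at least $n_k$ queries have fallen in it, provided $Q(C)>\delta$. With $\Psi_k$ computed for $\bar P$, put

$$W_k=\sum_{C\in\mathcal C_k}\min\{T\bar P(C),n_k\}\le J\Psi_k/r_k.$$

Let $N_C$ be the total number of queries in $C$, so $\mathbf EN_C=T\bar P(C)$. If $Q(C)\le\delta$, then $\mathbf EN_C\le1\le n_k$. Otherwise at most $\min\{N_C,n_k\}$ queries find $C$ closed. This and Jensen's inequality give condition 1 of Lemma 6. Markov's inequality gives condition 2.

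Take $\Gamma=2\Lambda(\delta)+1$. By (2), the exceptional queries of level $k$ lie in a set of $Q$-measure at most $2K_k\delta$. This set is hit at most $2K_k\le2\Psi_k$ times in expectation. Lemma 6 finishes the proof. □

Together with the lower bound of the next section, Lemma 9 proves Theorem 3(a).

**Lemma 10.** *One algorithm, which is not told $P$, has regret $O(T^\gamma\ln^2T)$ whenever $d_\gamma<\infty$ and $\gamma>\frac{d_\gamma+1}{d_\gamma+2}$. The constant depends on $P,Y,\gamma$ but not on the instance.*

*Proof.* For each $k\le\ell$, open the closed ball of radius $3r_k$ around $x_t$ as a cell of level $k$ if both of the following hold:

- $x_t$ lies in no open cell of level $k$;
- at least $n_k$ of $x_1,\dots,x_t$ are within distance $r_k$ of $x_t$.

Choosing $y_C$ to be the best ad of $Y_k$ at the centre gives $\Gamma=7$ with no exceptional rounds.

For the analysis, take any countable Borel partition $\{C_i\}$ into sets of diameter at most $r_k$. Let $N_i$ count the queries in $C_i$, and put $Z=\sum_i\min\{N_i,n_k\}$. A query left uncovered at level $k$ is among the first $n_k$ in its part, so there are at most $Z$ such queries.

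Centres of level $k$ are more than $3r_k$ apart, so no part comes within $r_k$ of two centres. The parts near one centre hold at least $n_k$ queries, and so contribute at least $n_k$ to $Z$. Hence at most $Z/n_k$ cells of level $k$ are opened. Finally,

$$\mathbf EZ\le\sum_i\min\{TP(C_i),n_k\}\le T^\gamma n_k^{1-\gamma}\sum_iP(C_i)^\gamma .$$

Lemma 6 therefore applies with $W_k=T^\gamma n_k^{1-\gamma}H_\gamma(r_k)$. The same expression bounds $W_{\ell+1}=T$, because $H_\gamma\ge1$. The hypothesis on $\gamma$ implies that

$$r_kn_k^{1-\gamma}H_\gamma(r_k)=r_k^{2\gamma-1}K_k^{1-\gamma}H_\gamma(r_k)$$

is bounded in $k$. Since $\ell\le\log_4T$, the claim follows. □

## 3 A LOWER BOUND

We prove $\mathcal R(P,T)\ge2^{-15}\Psi(P,T)$ for every $T\ge1$. There are two obstacles. A payoff planted on a set extends into its neighbourhood, whose traffic may reveal it. Also, the families at different scales overlap. We first treat the case in which neither problem occurs.

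**Hard instances:** Let $\varphi_i:X\to[0,r_{k_i}]$ be finitely many Lipschitz functions. Assume that the sets $\{\varphi_i>0\}$ are disjoint and that $TP(\varphi_i>0)\le n_{k_i}$. Choose $v_i\in Y_{k_i}$ independently and uniformly, and use Bernoulli payoffs with means

$$\mu_v(x,y)=\tfrac12+\tfrac18\max_i\big(\varphi_i(x)-2L_Y(y,v_i)\big)_+ .$$

Each $\mu_v$ is an instance.

**Lemma 11.** *For such functions, $\mathcal R(P,T)\ge\frac T{32}\sum_i\int\varphi_i\,dP$.*

*Proof.* Fix an algorithm, an index $i$, and all $v_j$ with $j\ne i$. Write $k=k_i$ and $I=T\int\varphi_i\,dP$. The open balls $B_z$ of radius $r_k/2$ around the ads $z\in Y_k$ are disjoint.

Let $\mathbf P_z$ be the law of the history, including the algorithm's random seed, when $v_i=z$. Let $\mathbf P_0$ be its law when the $i$-th term of $\mu_v$ is replaced by zero. The two payoff distributions differ only when $\varphi_i(x)>0$ and $y\in B_z$. There their Kullback–Leibler divergence is at most $4(r_k/8)^2$. The chain rule gives

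$$\sum_z\mathrm{KL}(\mathbf P_0\|\mathbf P_z)\le\frac{r_k^2}{16}\,TP(\varphi_i>0)\le\frac{K_k}{16}.$$

By the inequalities of Pinsker and Jensen, the total variation distance between $\mathbf P_0$ and $\mathbf P_z$ is at most $1/4$ on average over $z$.

Let $\pi_t(x)$ be the ad that the algorithm would display in round $t$ on query $x$. Put

$$S_z=\sum_t\int\varphi_i(x)\,\mathbf 1\{\pi_t(x)\in B_z\}\,dP(x).$$

These are nonnegative functions of the history with $\sum_zS_z\le I$. Hence the average of $\mathbf E_zS_z$ is at most $I/K_k+I/4\le3I/4$.

When $\varphi_i(x)>0$, an ad outside $B_{v_i}$ has gap $\varphi_i(x)/8$. Queries are independent of the past, so rounds with $\varphi_i(x_t)>0$ contribute regret at least $(I-\mathbf E_zS_z)/8$. This is at least $I/32$ on average. Average over the other $v_j$ and sum over $i$. □

**Lemma 12.** *For finitely many $k$, let $\mathcal A_k$ be a finite $r_k$-separated family whose members satisfy $TP(A^{r_k/2})\le n_k$. Let $E_k$ be its union. Then $\mathcal R(P,T)\ge2^{-12}\,T\sum_kr_kP(E_k)$.*

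*Proof.* Take $E_k=\emptyset$ for the remaining $k$. Draw $\theta$ uniformly from $[\frac18,\frac14]$. For $A\in\mathcal A_k$ put

$$V_A=A^{\theta r_k}\setminus\bigcup_{j<k}E_j^{\theta r_j},\qquad \varphi_A(x)=\min\{r_k,\ L_X(x,X\setminus V_A)\},$$

where the distance to the empty set is infinite. The sets $V_A$ are disjoint, so these functions satisfy the assumptions of Lemma 11.

Fix $x\in\bigcup_kE_k$, and let $k$ be the least index with $x\in E_k$. Let $B$ be the open ball of radius $s=r_k/32$ around $x$. Then $B\subseteq E_k^{\theta r_k}$. For $j<k$, the ball is contained in $E_j^{\theta r_j}$ or disjoint from it, unless $|L_X(x,E_j)-\theta r_j|<s$. The probability that this happens for some $j<k$ is at most $\sum_{j<k}16s/r_j\le1/2$.

Suppose it does not happen, and take the least $j\le k$ with $B\subseteq E_j^{\theta r_j}$. The sets $A^{\theta r_j}$, $A\in\mathcal A_j$, are at least $r_j/2$ apart. Hence $B$ lies in a single $V_A$, and $\varphi_A(x)\ge s$. Therefore

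$$\mathbf E_\theta\sum_A\varphi_A(x)\ge\frac{r_k}{64}\ge\frac1{128}\sum_jr_j\mathbf 1\{x\in E_j\}.$$

Integrate over $x$ and apply Lemma 11 with a value of $\theta$ that does at least as well as the average. □

**Lemma 13.** *For every $T\ge1$, $\mathcal R(P,T)\ge2^{-15}\Psi(P,T)$.*

*Proof.* It suffices to consider finite $r_k$-separated families $\mathcal A_k$ at finitely many levels. For $A\in\mathcal A_k$ let $\psi(A)=r_k\min\{TP(A),n_k\}$, and define

$$A_0=A,\qquad A_{j+1}=(A_j)^{r_{k+j+2}/2}.$$

The radii sum to $r_k/4$. Sets grown from different members of $\mathcal A_k$ thus remain at least $r_k/2$ apart.

Let $j=j(A)$ be the least $j\ge0$ with $TP(A_{j+1})\le n_{k+j+2}$. It exists because $n_k\to\infty$. We claim that

$$r_{k+j+2}\,TP(A_j)\ge2^{j-2}\psi(A).$$

This is immediate if $j=0$. If $j\ge1$, minimality gives $TP(A_j)>n_{k+j+1}\ge4^{j+1}n_k$, which implies the claim.

Now fix $j$. The sets $A_j$ with $A\in\mathcal A_k$ and $j(A)=j$ satisfy the assumptions of Lemma 12 at level $k+j+2$. Different values of $k$ give different levels. Hence

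$$\sum_k\ \sum_{A\in\mathcal A_k:\,j(A)=j}\psi(A)\le2^{14-j}\,\mathcal R(P,T).$$

Summing over $j\ge0$ completes the proof. □

## 4 THE REGRET EXPONENT

Lemma 10 shows that the exponent is at most $\gamma^*$. For the converse we must pass from separated sets to sets of small diameter, without assuming that $X$ has finite dimension. We show that a polynomial regret bound at *all* horizons itself forces polynomial covering numbers.

**Lemma 14.** *Let a Borel set $U$ be covered by $N$ closed balls of radius $\rho$, and let $s>0$ and $0<\beta\le1$. There is an $s$-separated family of subsets of $U$ that misses measure at most $2\beta P(U)$, each member of which lies in a closed ball of radius $\rho+2s\ln(2N)/\beta$.*

*Proof.* Assume $P(U)>0$. Process the centres $z$ in turn, and let $U'$ be the part of $U$ not yet deleted. The numbers

$$w_i=P\big(U'\cap B(z,\rho+is)\big)+P(U)/N$$

lie between $P(U)/N$ and $2P(U)$. So $w_{i+1}\le(1+\beta)w_i$ for some integer $0\le i\le2\ln(2N)/\beta$. Add $U'\cap B(z,\rho+is)$ to the family, and delete $B(z,\rho+(i+1)s)$ from $U'$. This loses measure at most $\beta w_i$. The chosen values $w_i$ sum to at most $2P(U)$. □

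For the rest of the section assume that $\mathcal R(P,T)=O(T^\gamma)$ for some $\gamma\in(0,1)$. The letter $c\ge1$ denotes constants that depend only on $P$, $Y$ and the exponents, and may change from line to line.

Apply Lemma 13 with $T=\lceil n_k/q\rceil$. For every $q\in(0,1]$ and every $r_k$-separated family, we get

$$\sum_A\min\{P(A),q\}\le D_k\,q^{1-\gamma},\qquad D_k=\frac c{r_kn_k^{1-\gamma}}.\tag{3}$$

Here $1\le D_k\le c/r_k$. The first inequality comes from the family $\{X\}$ with $q=1$.

Let $N(\rho,\epsilon)$ be the least number of closed balls of radius $\rho$ that cover measure at least $1-\epsilon$. It is finite by separability.

**Lemma 15.** *For $0<\rho\le r_0$ and $0<\epsilon\le\frac12$, we have $\ln(2N(\rho,\epsilon))\le c\ln\frac1{\rho\epsilon}$.*

*Proof.* Put

$$\rho_j=\tfrac12(1+2^{-j})\rho,\qquad\epsilon_j=\tfrac12(1+2^{-j})\epsilon,\qquad a_j=\ln\big(2N(\rho_j,\epsilon_j)\big).$$

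The sequence $a_j$ is bounded, by $\ln(2N(\rho/2,\epsilon/2))$.

Apply Lemma 14 to the union of an optimal cover for $(\rho_{j+1},\epsilon_{j+1})$. Use $\beta=2^{-j-4}\epsilon$, and let $s$ be the largest $r_k$ not exceeding $2^{-j-3}\beta\rho/a_{j+1}$. The resulting sets lie in balls of radius $\rho_j$.

Let $q=(\beta s/c)^{1/(1-\gamma)}$. By (3), the sets of measure less than $q$ have total measure at most $\beta$. At most $1/q$ sets remain, and they miss measure at most $\epsilon_{j+1}+3\beta\le\epsilon_j$. Thus $N(\rho_j,\epsilon_j)\le1/q$, which gives

$$a_j\le c\Big(j+\ln\frac1{\rho\epsilon}+\ln(1+a_{j+1})\Big)\le c\Big(j+\ln\frac1{\rho\epsilon}\Big)+\frac{a_{j+1}}2 .$$

Iterate from $j=0$. Boundedness gives $2^{-j}a_j\to0$, so $a_0\le c\ln\frac1{\rho\epsilon}$. □

**Lemma 16.** *For every $\gamma'\in(\gamma,1)$, we have $d_{\gamma'}\le\frac1{1-\gamma}-2$.*

*Proof.* Fix $k$ and $j\ge0$, and write $q=2^{-j}$ and $\lambda=1+j+k$. By Lemma 15, all but $q/2$ of the measure is covered by $N$ balls of radius $r_k/4$, where $\ln(2N)\le c\lambda$.

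Apply Lemma 14 to their union with $\beta=1/4$ and with $s=r_{k'}$, the largest scale not exceeding $r_k/(32\ln(2N))$. Repeat on the missed part, for $j+1$ applications in all. We obtain $j+1$ families of sets of diameter at most $r_k$. Each family is $r_{k'}$-separated, all the sets are disjoint, and together they miss measure at most $q$.

Since $k'\ge k$, we have $D_{k'}\le c\lambda D_k$. Keep only the sets of measure at least $q$, and call this collection $\mathcal F_j$. By (3), it has at most $2^ju_j$ members and misses measure at most $u_j$, where

$$u_j=\min\big\{1,\ c(1+j+k)^2D_k2^{-j(1-\gamma)}\big\}.$$

Remove from the members of $\mathcal F_j$ everything covered by $\mathcal F_0,\dots,\mathcal F_{j-1}$. What is left has measure at most $u_{j-1}\le2u_j$, where $u_{-1}=1$. By Hölder's inequality, these sets contribute at most

$$(2^ju_j)^{1-\gamma'}(2u_j)^{\gamma'}\le2\cdot2^{j(1-\gamma')}u_j$$

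to $\sum_CP(C)^{\gamma'}$. The set that is never covered is null, and by separability it can be partitioned at no cost.

Let $\theta_0=\frac{1-\gamma'}{1-\gamma}$ and $\theta\in(\theta_0,1)$. Using $\min\{1,x\}\le x^\theta$ and summing over $j$ gives

$$H_{\gamma'}(r_k)\le c(k+1)^2D_k^\theta\le c(k+1)^2D_k^{\theta_0}\,r_k^{-(\theta-\theta_0)}.$$

Finally, $K_kD_k^{1/(1-\gamma)}=c\,r_k^{2-1/(1-\gamma)}$. Substitute in the definition of $d_{\gamma'}$ and let $\theta$ decrease to $\theta_0$. □

Lemma 16 gives $\frac{d_{\gamma'}+1}{d_{\gamma'}+2}\le\gamma<\gamma'$ for all $\gamma'\in(\gamma,1)$, so $\gamma^*\le\gamma$. With Lemma 10 and the trivial bound $\mathcal R(P,T)\le T$, this proves Theorem 2.

## 5 TWO EXAMPLES

With one query and two ads at distance $1$, both $\mathcal R$ and $\Psi$ are of order $\sqrt T$. So the lower bound of Theorem 1 is attained up to a constant.

For the upper bound, let $\nu$ be the distribution on $[0,\infty)$ with tail $F(t)=\exp(1-e^t)$.

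**Lemma 17.** *In the maximum metric on $[0,\infty)^d$, every Borel set $A$ satisfies $\nu^d(A^s)\ge\nu^d(A)^{e^{-s}}$ for all $s>0$.*

*Proof.* Let $d=1$ and $\nu(A)>0$, and put $q(s)=\nu(A^s)$. The density of $\nu$ at $t$ is $G(F(t))$, where $G(u)=u\ln(e/u)$ is increasing on $(0,1]$.

The closure of $A^s$ is a locally finite union of intervals. If $q=q(s)<1$, let $t$ be its first boundary point relative to $[0,\infty)$. The interval $[0,t)$ lies entirely inside or entirely outside the closure, so $F(t)\ge\min\{q,1-q\}$. Increasing $s$ adds an interval next to $t$. The lower right derivative of $q(s)$ is therefore at least

$$G(\min\{q,1-q\})\ge q\ln(1/q).$$

Hence the monotone function $\ln\ln(1/q(s))$ decreases at rate at least $1$ while $q(s)<1$. This proves the case $d=1$.

For the induction step, put $\theta=e^{-s}$ and let subscripts denote sections at a value of the first coordinate. Define $g(u)=\nu^{d-1}(A_u)^\theta$ and $h(u)=\nu^{d-1}((A^s)_u)$. By induction, $h(u)\ge g(u')$ whenever $|u-u'|<s$. The case $d=1$ and Minkowski's inequality give

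$$\nu^d(A^s)=\int_0^\infty\nu(h>t)\,dt\ge\int_0^\infty\nu(g>t)^\theta\,dt\ge\|g\|_{L^{1/\theta}(\nu)}=\nu^d(A)^\theta.\qquad\square$$

**Lemma 18.** *For every sufficiently large $T$ there are $X,Y,P$ with $\mathcal R(P,T)\ge T/4$ and $\Psi(P,T)=O\big(T/(\ln T\ln\ln T)\big)$.*

*Proof.* Let $Y$ consist of $K=\lceil\sqrt T\rceil$ ads at mutual distance $1$. Put

$$\tau=\ln(1+\ln K),\qquad\eta=\frac1{2\tau},\qquad d=KT3^T,$$

so that $F(\tau)=1/K$. Let $X=[0,\infty)^{K\times d}$, with $L_X(x,x')=\eta\|x-x'\|_\infty$ and $P=\nu^{Kd}$.

Consider an $r$-separated family. Its members of measure greater than $T^{-1/4}$ contribute at most $\min\{rT,KT^{1/4}/r\}$. Over all dyadic $r$, this sums to $O(T^{7/8})$.

For each other member, Lemma 17 gives $P(A)\le P(A^{r/2})\,T^{-(1-\theta)/4}$, where $\theta=e^{-r/(2\eta)}$. The sets $A^{r/2}$ are disjoint, and $1-\theta\ge\frac12\min\{1,r/(2\eta)\}$. So these members have total measure at most $T^{-1/8}+e^{-r\ln T/(16\eta)}$. Multiplying by $rT$ and summing over dyadic $r$ gives

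$$\Psi=O\big(T^{7/8}+\eta T/\ln T\big)=O\big(T/(\ln T\ln\ln T)\big).$$

For the regret, choose independent uniform indices $i_y\in\{1,\dots,d\}$. Use Bernoulli payoffs with means

$$\mu(x,y)=\tfrac14+\eta\min\{x_{y,i_y},\tau\}\in[\tfrac14,\tfrac34].$$

With probability at least $1-1/e$, some $x_{y,i_y}$ exceeds $\tau$. The best ad therefore earns at least $\frac14+\frac12(1-1/e)$ in expectation.

The likelihoods of any history under two choices of the indices differ by a factor of at most $3^T$. Hence the posterior of $i_y$ gives each index weight at most $3^T/d$. At a fresh query, the posterior mean payoff of $y$ is a weighted average of independent variables. Its variance is at most $3^T/d$, and its expectation is at most $\frac14+\eta$, because $F(t)\le e^{-t}$.

The expected maximum of these $K$ posterior means is at most

$$\tfrac14+\eta+\sqrt{K3^T/d}=\tfrac14+\eta+T^{-1/2}.$$

The regret per round is thus at least $\frac12(1-1/e)-\eta-T^{-1/2}$, which exceeds $1/4$ for large $T$. □

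This completes the proof of Theorem 1.

**Lemma 19.** *Theorem 3(b) holds.*

*Proof.* Let $X$ be the set of strings of $T$ words from a vocabulary of size $2M$, where $M=4T^4$. Let $L_X$ be the fraction of differing positions, and let $Y=\{1,2\}$ with distance $1$.

For a set $S$ of $M$ words, define $P_S$ as follows. A fair coin selects a *topic*, either $S$ or its complement. The words are then drawn independently and uniformly from that topic.

Changing one word changes a Lipschitz function by at most $1/T$. By the Efron–Stein inequality, its variance within a topic is at most $1/T$. So the ad with the larger mean on a topic has expected gap at most $2/\sqrt T$ there. If $S$ is known, one copy of Exp3 per topic, with learning rate $T^{-1/2}$, has regret $O(\sqrt T)$. The same argument with a single copy applies to the uniform distribution on $X$.

Now let $S$ be uniformly random and unknown. Let $\mu(x,1)$ be the fraction of the words of $x$ that lie in $S$, and let $\mu(x,2)=1-\mu(x,1)$. The algorithm loses $1$ whenever it guesses the topic wrongly.

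Condition on the $T$ coin flips. With probability at least $1-T^4/M=3/4$, all $T^2$ words are distinct. Given this event, symmetry shows that they form a uniformly random sequence of distinct words, whatever the flips were. So the joint law of flips and queries is within total variation distance $1/4$ of a law under which the flips are independent of the queries. Under that law each guess fails with probability $1/2$. Hence the regret, averaged over $S$, is at least $T/4$. □

In this example $P_S\le2^TQ$ for the uniform distribution $Q$. So the factor in Theorem 3(a) cannot in general be $o\big(\sqrt{\ln(\kappa T)}\big)$.

## 6 CONCLUSIONS

For a known query distribution on any separable metric space, the regret is determined, within a factor $O(\log T\log\log T)$, by how the traffic can be split into separated sets. Clustering the queries and running one bandit algorithm per cluster is always optimal within that factor, provided the clusters are chosen for concentration. For a fixed distribution, small balls determine the limit superior exponent. At a given horizon they can predict linear regret when the truth is $O(\sqrt T)$.

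Three questions remain. Lemma 7 searches over all subsets of a cluster, and an efficient version for natural generative models would be useful. The correct power of the logarithm in Theorem 3(a) lies between $1/2$ and $2+o(1)$. Finally, Lemma 18 shows that a characterization up to a universal constant needs a finer quantity than $\Psi$.
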